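\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\m}{\mathfrak m}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\cork}{cork}
\DeclareMathOperator{\rank}{rank}

\title{Saddle points and generic limits of the randomized block proximal gradient method: a rigidity theorem for analytic problems}
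\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which stationary points a randomized block proximal gradient method selects when the starting point is fixed and the choice of blocks is the only source of randomness. The objective is the sum of a real analytic function and a separable function. We consider regular runs: they converge, identify a face on which the separable term is affine, and eventually use analytic stepsizes that make each block update a locally invertible descent map. Almost surely, such a run reaches a strict saddle on that face, or a prescribed proper analytic submanifold of a manifold of minimizers, only by entering a deterministic proper analytic set that is invariant under every block update. For saddles and one-dimensional blocks, no further condition on the Hessian is needed. In the other cases we assume the Morse--Bott condition at the limit. Suppose in addition that the problem is smooth, the diagonal Hessian blocks are multiples of the identity, and no step annihilates the partial gradient it follows. Then the Morse index of the limit is at most the corank, at the \emph{starting point}, of the Lie algebra generated by the partial gradients. In particular, for an analytic function with bounded level sets, randomized coordinate descent with a small constant stepsize converges almost surely to a second-order critical point from every point at which no partial derivative vanishes. If that limit is Morse--Bott, it is a generic point of the solution manifold.
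\end{abstract}

\section{Introduction}

Choosing blocks at random has become the standard way of running coordinate methods on large problems. It gives good complexity bounds in the convex case \cite{Nes,RT}, and it replaces the cyclic order, for which Powell found nonconvergent examples \cite{Pow}. This article concerns the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ \varphi(x):=f(x)+\sum_{i=1}^N g_i(x_i),\tag{$\mathcal P$}
\end{equation}
where $f$ is smooth, $x_1,\dots,x_N$ are blocks of coordinates, and no convexity is assumed.

The first-order theory of \eqref{P} is well developed. After the work of Patrascu and Necoara \cite{PN} and Lu and Xiao \cite{LX}, P\'erez-Aros and Torregrosa-Bel\'en \cite{PT} introduced the adaptive randomized block proximal gradient method (ARBPG). They proved, under local Lipschitz assumptions only, that its accumulation points are almost surely stationary. Convergence of the whole sequence for randomized block methods under the Kurdyka--\L ojasiewicz property is studied in \cite{Sweeps}.

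These results do not say which stationary point is found. The question matters for the factorization models in \cite{PT}, which have saddle points and whose minimizers are often not isolated. The usual answer adds randomness, through a random initial point or injected noise, and then shows that the bad outcomes are null sets. A block method already contains randomness, but it is discrete: from a fixed $x^0$, the iterate $x^k$ takes finitely many values. Arguments based on Lebesgue measure say nothing about such a run.

We show that for analytic data the discrete randomness can do the same job. The only obstruction is an analytic set that is invariant under all block updates at once. For coordinate descent on smooth problems, the obstruction can be ruled out by inspecting the gradient at $x^0$.

\subsection{Related works on the selection of stationary points}

Many deterministic methods, including cyclic coordinate descent, avoid strict saddles from almost every initial point \cite{Lee}. This has been extended to proximal methods \cite{DD} and to linesearches and variable stepsizes \cite{MB1,MB2}. The exceptional points lie on center-stable manifolds, so one cannot in general check whether a given point is exceptional. Methods with noise that excites the unstable directions are treated in \cite{Pem,DDJ}, and \cite{QMMZ} gives a pathwise framework that goes beyond this excitation assumption.

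Two papers are closest to ours. Both concern smooth problems, one-dimensional blocks and saddles with nonsingular Hessian. Chen, Li and Lu \cite{CLL} prove avoidance from every initial point that is not itself a strict saddle. They need continuously distributed stepsizes, and they assume that every coordinate direction has a component in the unstable Oseledets space. They ask what remains true without these assumptions, and they conjecture that the exceptional initial points form a null set. Chen, Li and Li \cite{CLL2} prove this for a constant stepsize, with no description of the null set. For analytic objectives we locate the exceptional set explicitly, and we allow singular Hessians and nonisolated saddles.

When minimizers form a manifold, one often tries to describe the limit as the minimizer of an implicit regularizer \cite{GLSS}. Randomized coordinate descent is known to miss the least-norm solution of underdetermined linear systems in general \cite{MNR}. Corollary~\ref{cor} gives a nonlinear statement that covers every analytic regularizer. Lie algebras were used in \cite{MGP} for a different purpose, namely counting the conservation laws of gradient flows.

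Turning a positive Lyapunov exponent into a drift away from an invariant set is a classical idea \cite{BS,EM}. In our setting the linearization may contract some directions transversal to that set, and the coupling that causes the escape may have arbitrarily high order. The new ingredient is to apply the drift argument to the generators of a minimal invariant ideal of analytic germs.

\subsection{Main contributions}

All results assume that $f$ is analytic. Those on ARBPG concern regular runs (Definition~\ref{def:reg}), and saddles and minimizers refer to the objective restricted to the identified face.
\begin{itemize}
\item Near a strict saddle we construct a proper invariant analytic set. From any point off this set, the iterates leave the saddle in logarithmic expected time (Theorem~\ref{thm:repel}). This holds for every strict saddle if the blocks are one-dimensional, and for Morse--Bott saddles with arbitrary blocks.
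\item At a Morse--Bott minimizer, the limit belongs to a prescribed analytic submanifold of codimension $q$ in the solution manifold only if the run enters an invariant analytic set of codimension at least $q$ (Proposition~\ref{prop:generic} and Theorem~\ref{thm:main}).
\item If the diagonal Hessian blocks are multiples of the identity, the Morse index in the first item and the codimension in the second are bounded by the corank of a Lie algebra. For smooth problems in which no step annihilates its partial gradient, this corank can be evaluated at $x^0$ (Theorem~\ref{thm:main}). Corollary~\ref{cor} applies this to coordinate descent with a small constant stepsize and bounded level set, and makes no assumption on the run.
\end{itemize}

\subsection{Outline of the paper}

Section~\ref{sec:prelim} collects the tools that we use. Section~\ref{sec:alg} recalls the algorithm and defines regular runs. Section~\ref{sec:conv} contains the analysis, Section~\ref{sec:ex} tests the hypotheses on examples, and Section~\ref{sec:concl} lists open questions.

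\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm. Analytic means real analytic, and submanifolds are embedded. A \emph{word} is a finite sequence $w=(i_0,\dots,i_{\ell-1})$ in $\{1,\dots,N\}$. For maps or matrices $T_1,\dots,T_N$ we put $T_w:=T_{i_{\ell-1}}\circ\dots\circ T_{i_0}$. Random words have independent letters, and the letter $i$ has probability $p_i>0$.

Let $x^*$ be a critical point of an analytic function $F$, with Hessian $H$. Its \emph{index} $\ind(x^*)$ is the number of negative eigenvalues of $H$, and $x^*$ is a \emph{strict saddle} if $\ind(x^*)\ge1$. The point is \emph{Morse--Bott} if the critical points near $x^*$ form an analytic submanifold $\cC$ whose tangent space at $x^*$ is $\ker H$. For analytic functions this is equivalent to a \L ojasiewicz inequality with exponent $1/2$ \cite{Fee}.

\subsection{Preliminary notions on analytic germs and vector fields}

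Let $\cO$ be the ring of germs of analytic functions at $x^*$, and let $\m$ be the ideal of germs that vanish at $x^*$. We use the following facts \cite{AM,Ruiz}.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} The ring $\cO$ is local and Noetherian, and each $\cO/\m^d$ is finite-dimensional.
\item\label{O2} (Krull) Every ideal satisfies $J=\bigcap_{d}(J+\m^d)$.
\item\label{O3} (Nakayama) Elements of $J$ whose classes form a basis of $J/\m J$ generate $J$.
\item\label{O4} If $u$ is an analytic submersion with $u(x^*)=0$, then every germ vanishing on $\{u=0\}$ lies in the ideal generated by the components of $u$.
\end{enumerate}
The \emph{tangent space} of an ideal $J\subset\m$ is $\Tan J:=\bigcap_{G\in J}\ker DG(x^*)$. If the components of $h$ generate $J$, then $\Tan J=\ker Dh(x^*)$.

We also use a consequence of Nagano's theorem \cite{Nag}. If $\mathcal L$ is a Lie algebra of analytic vector fields, then $\dim\{V(x):V\in\mathcal L\}$ is constant along every integral curve of every member of $\mathcal L$.

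\subsection{Preliminary notions on random matrix products}

Let $B_1,\dots,B_N$ be invertible linear maps of a finite-dimensional space. A subspace $L$ is \emph{invariant} if $B_iL\subset L$ for all $i$. Its top Lyapunov exponent is
\[
\gamma(L):=\lim_{\ell\to\infty}\ell^{-1}\,\E\log\|B_w|_L\|,
\]
where $w$ is a random word of length $\ell$, and $\gamma(\{0\}):=-\infty$. The same definition applies to quotients. Furstenberg and Kifer \cite{FK} and Hennion \cite{Hen} proved the following.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} If $L'\subset L$ are invariant, then $\gamma(L)=\max\{\gamma(L'),\gamma(L/L')\}$.
\item\label{L2} For every $\xi\ne0$, the quantity $\ell^{-1}\log\|B_{i_{\ell-1}}\cdots B_{i_0}\xi\|$ converges almost surely to $\gamma(L_\xi)$, where $L_\xi$ is the smallest invariant subspace containing $\xi$.
\end{enumerate}

\section{The algorithm and its regular runs}\label{sec:alg}

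We recall the method of \cite{PT}.

\medskip
\noindent\textbf{Algorithm ARBPG.} Take $x^0\in\dom\varphi$, $a,\alpha>0$ and $\beta\in{]0,1[}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Draw a block $i=i_k$ and choose a trial stepsize $\bar\tau_k$.
\item For $\tau_k=\bar\tau_k,\beta\bar\tau_k,\beta^2\bar\tau_k,\dots$, compute a vector $d^k$ supported on block $i$ with
\[
x^k_i+d^k_i\in\prox_{\tau_kg_i}\bigl(x^k_i-\tau_k\nabla_if(x^k)\bigr),
\]
and stop as soon as $\varphi(x^k+d^k)\le\varphi(x^k)-a\|d^k\|^2$.
\item Set $x^{k+1}:=x^k+(1+\lambda_k)d^k$, where the boost $\lambda_k\ge0$ is such that $\varphi(x^{k+1})\le\varphi(x^k+d^k)-\alpha\lambda_k^2\|d^k\|^2$.
\end{enumerate}

A \emph{face} is a product $M=M_1\times\dots\times M_N$ in which each $M_i$ is a nonempty open subset of an affine subspace and $g_i$ agrees on $M_i$ with an affine function. When $g:=\sum_ig_i$ is zero we use the single face $\R^n$. For nonnegativity constraints, block-wise sparsity constraints and the $\ell_0$ and $\ell_1$ penalties, the feasible sign patterns define faces.

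\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $f$ is analytic on $\R^n$. Each $g_i$ is proper, lower semicontinuous and prox-bounded. A countable family $\mathcal M$ of faces is fixed.
\item The indices $i_k$ are independent with $\Pb(i_k=i)=p_i>0$, and $x^{k+1}$ is a function of $i_0,\dots,i_k$.
\item We have $\bar\tau_k=\bar\tau_{i_k}(x^k)$ for fixed positive functions $\bar\tau_1,\dots,\bar\tau_N$ with values below the respective prox-boundedness thresholds. The boosts belong to a fixed countable set.
\end{enumerate}
\end{assumption}

Given a face $M$, let $X_i$ be the linear space parallel to $M_i$. Put $X:=X_1\oplus\dots\oplus X_N$, and let $E_i$ be the orthogonal projector of $X$ onto $X_i$. We write
\[
F:=\varphi|_M,\qquad V_i:=E_i\nabla F,
\]
where the gradient is taken within $M$. Suppose that $x^k$ and $x^k+d^k$ belong to $M$. Then Fermat's rule for the proximal subproblem restricted to $M_{i_k}$ gives $d^k=-\tau_kV_{i_k}(x^k)$.

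\begin{definition}\label{def:reg}
A run is \emph{regular} if it converges to a point $x^*$ of a face $M\in\mathcal M$, and there are functions $t_i=c_i\bar\tau_i$, analytic near $x^*$, with the following properties. Here each $c_i$ is a constant of the form $(1+\lambda)\beta^m$, with $m\ge 0$ an integer and $\lambda$ an admissible boost.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} For all large $k$ we have $x^k,\,x^k+d^k\in M$, and $(1+\lambda_k)\tau_k=t_{i_k}(x^k)$ whenever $d^k\ne0$.
\item\label{R2} With $H:=\nabla^2F(x^*)$ and $H_{ii}:=E_iH|_{X_i}$, the eigenvalues of $t_i(x^*)H_{ii}$ are smaller than $2$ and different from $1$, for every $i$.
\end{enumerate}
\end{definition}

On a regular run we have, for all large $k$,
\begin{equation}\label{eq:T}
x^{k+1}=T_{i_k}(x^k),\qquad\text{where}\quad T_i(x):=x-t_i(x)V_i(x).
\end{equation}
Almost surely every block is drawn infinitely often, and then \eqref{eq:T} gives $\nabla F(x^*)=0$.

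\begin{proposition}\label{prop:reg}
Suppose that Assumption~\ref{ass} holds, that $\lambda_k\equiv0$, and that $g$ is either zero or the indicator of $\R^n_+$, with the faces described above. Consider a run that draws every block infinitely often and converges to a stationary point $x^*$. Assume that each $\bar\tau_i$ is analytic near $x^*$ and that
\[
\bar\tau_i(x^*)\bigl(\|\nabla^2_{ii}f(x^*)\|+2a\bigr)<1 .
\]
In the constrained case, assume also that $\partial_jf(x^*)>0$ whenever the $j$-th coordinate of $x^*$ vanishes. Then the run is regular.
\end{proposition}

\begin{proof}
The trial proximal step is continuous near $x^*$ and fixes $x^*$, so the trial points tend to $x^*$. Take $L$ slightly larger than $\|\nabla^2_{ii}f(x^*)\|$. For large $k$ with $i_k=i$, the descent lemma and the definition of the proximal point show that the trial direction $d$ satisfies
\[
\varphi(x^k+d)\le\varphi(x^k)-\tfrac12(\bar\tau_k^{-1}-L)\|d\|^2\le\varphi(x^k)-a\|d\|^2.
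\]
So the trial stepsize is accepted. In the constrained case, a coordinate that vanishes at $x^*$ is projected to zero at every late update of its block, while the other coordinates are eventually positive. This proves \ref{R1} with $c_i=1$. Finally, $\|t_i(x^*)H_{ii}\|<1$.
\end{proof}

We call the blocks of a face \emph{scalar} if $\dim X_i\le1$ for all $i$. We call them \emph{isotropic} if $E_i\nabla^2F(x)|_{X_i}=\kappa_i(x)I$ on $M$ for scalar functions $\kappa_i$. Scalar blocks are isotropic. Let $\mathcal L$ be the Lie algebra generated by the vector fields $V_1,\dots,V_N$, and define the \emph{corank}
\[
\cork(x):=\dim X-\dim\{V(x):V\in\mathcal L\}.
\]
For scalar blocks, $\cork(x)$ is at most the number of partial derivatives of $F$ that vanish at $x$.

\begin{remark}
In nonnegative matrix factorization, the blocks formed by single rows of the factors are isotropic. The trial stepsize used in \cite{PT} is then $0.95/\kappa_i$, which meets the stepsize condition of Proposition~\ref{prop:reg} when $\kappa_i(x^*)>38a$.

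Regularity is also compatible with backtracking and boosting. For $g=0$ and isotropic blocks,
\[
F(x-sV_i(x))-F(x)=\bigl(-s+\tfrac12s^2\kappa_i(x^*)+o(1)\bigr)\|V_i(x)\|^2\quad\text{as }x\to x^*.
\]
Hence, if the boosts are tried from a fixed finite list, each test has the same outcome at all points near $x^*$ with $V_i\neq0$, unless it becomes an equality in the limit.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Until Theorem~\ref{thm:main} we work locally. We fix a face, a critical point $x^*$ of $F$, and positive analytic functions $t_i$ satisfying \ref{R2}. The \emph{chain from $x$} is the Markov chain \eqref{eq:T} started at $x$, considered for as long as it stays near $x^*$. We write
\[
A_i:=DT_i(x^*)=I-t_i(x^*)E_iH,\qquad Q(\delta):=\langle\delta,H\delta\rangle .
\]
By \ref{R2}, each $A_i$ is invertible. With $r=E_iH\delta$ and $t=t_i(x^*)$ we have $Q(A_i\delta)=Q(\delta)-t\langle r,(2I-tH_{ii})r\rangle$. So there is $c>0$ such that
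\begin{equation}\label{eq:Q}
Q(A_i\delta)\le Q(\delta)-c\|E_iH\delta\|^2\qquad\text{for all $i$ and all }\delta\in X.
\end{equation}
For the cyclic product $A:=A_N\cdots A_1$, it follows that
\begin{equation}\label{eq:sweep}
Q(A\delta)<Q(\delta)\quad\text{unless}\quad H\delta=0.
\end{equation}
Indeed, equality forces $E_1H\delta=0$, hence $A_1\delta=\delta$, then $E_2H\delta=0$, and so on. Both statements hold for complex $\delta$ if $Q$ is extended as a Hermitian form.

The first lemma is the energy argument of \cite{Lee} and \cite[Proposition~3.1]{CLL}, applied to a subspace.

\begin{lemma}\label{lem:lin}
Let $L\subset X$ be invariant under all $A_i$. Then $\gamma(L)\le0$ if and only if $Q\ge0$ on $L$. In that case $\|A_w|_L\|=O(\sqrt\ell\,)$, uniformly over words of length $\ell$.
\end{lemma}

\begin{proof}
Let $\delta_0\in L$ and $\delta_{k+1}=A_{i_k}\delta_k$. If $Q\ge0$ on $L$, then \eqref{eq:Q} bounds $\sum_k\|\delta_{k+1}-\delta_k\|^2$ by a constant times $\|\delta_0\|^2$. The Cauchy--Schwarz inequality gives the growth bound, and hence $\gamma(L)\le0$.

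Suppose instead that $Q(\delta_0)<0$. By \eqref{eq:Q}, $-Q(\delta_k)$ never decreases. Also $\|H\delta\|^2\ge\mu|Q(\delta)|$, where $\mu$ is the least modulus of a nonzero eigenvalue of $H$. With conditional probability at least $\min_ip_i$, the index $i_k$ maximizes $\|E_iH\delta_k\|$, and then $-Q$ is multiplied by at least $1+c\mu/N$. Thus $\E\log(-Q(\delta_k))$ grows at least linearly, and $\gamma(L)>0$.
\end{proof}

The map $T_i^*G:=G\circ T_i$ is an automorphism of $\cO$. An ideal $J\subset\m$ is \emph{invariant} if $T_i^*J\subset J$ for all $i$. In that case $T_i^*J=J$, because the ascending chain of ideals $(T_i^*)^{-k}J$ stabilizes. Moreover $\Tan J$ is invariant under all $A_i$, because $D(G\circ T_i)(x^*)=DG(x^*)A_i$. We call an invariant ideal \emph{stable} if $Q\ge0$ on $\Tan J$.

The geometric counterpart of an invariant ideal is the following.

\begin{definition}
A \emph{trap of rank at least $q$} is a set $Z=\{x\in U:h(x)=0\}$, where $U\subset M$ is open and $h$ is a vector-valued analytic map on a neighborhood of $U\cup\bigcup_iT_i(U)$, such that on $U$
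\begin{equation}\label{eq:trap}
\rank Dh\ge q\qquad\text{and}\qquad h(T_i(x))=B_i(x)h(x)\quad(1\le i\le N)
\end{equation}
for some analytic matrix functions $B_i$.
\end{definition}

A trap satisfies $T_i(Z)\cap U\subset Z$ for every $i$, and it lies locally in a submanifold of codimension $q$. On every small neighborhood of $x^*$, the generators of an invariant ideal $J$ define a trap whose rank is at least the codimension of $\Tan J$.

For scalar blocks, discard those with $X_i=\{0\}$ and let $e_i$ be a unit vector of $X_i$. Join two indices $i,j$ when $H_{ij}\ne0$. Let $\mathcal I(x^*)$ be the union of the connected components of this graph on which $H$ is not positive semidefinite. Then $H$ is positive semidefinite on the span of the remaining $e_i$.

\begin{proposition}\label{prop:least}
Suppose that the blocks are scalar or that $x^*$ is Morse--Bott. Then there is a stable ideal $J_0$ that is contained in every stable ideal. For scalar blocks, $J_0$ is the smallest invariant ideal containing $\partial_jF$ for all $j\in\mathcal I(x^*)$.
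\end{proposition}

\begin{proof}
If $H\succeq0$, take $J_0=\{0\}$. So assume that $x^*$ is a strict saddle.

\emph{Scalar blocks.} Let $J_0$ be the ideal in the statement. Every $\delta\in\Tan J_0$ has $(H\delta)_j=0$ for $j\in\mathcal I(x^*)$. Only the positive semidefinite components then contribute to $Q(\delta)$, so $J_0$ is stable.

Let $J$ be stable and $j\in\mathcal I(x^*)$. We have $A_le_j-e_j=-t_l(x^*)H_{lj}e_l$. So if $e_j$ belonged to $\Tan J$, then so would every $e_l$ in the component of $j$, contradicting stability. Hence some $G\in J$ has $\partial_jG(x^*)\ne0$. Now
\[
G(T_jx)-G(x)=-\partial_jF(x)\;t_j(x)\int_0^1\partial_jG\bigl(x-s\,t_j(x)V_j(x)\bigr)\,ds .
\]
The left side is in $J$, and the factor multiplying $\partial_jF$ is a unit of $\cO$. Therefore $\partial_jF\in J$, and so $J_0\subset J$.

\emph{Morse--Bott points.} We first construct the center-stable manifold of the cyclic map $T:=T_N\circ\dots\circ T_1$. By \eqref{eq:sweep}, every eigenvector of $A$ with eigenvalue of modulus one lies in the complexification of $\ker H$, so its eigenvalue is $1$. If $A\delta-\delta\in\ker H$, then $Q(A\delta)=Q(\delta)$, and so $\delta\in\ker H$. Thus the eigenvalue $1$ is semisimple, and
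\[
X=\ker H\oplus X^s\oplus X^u,
\]
where $X^s$ and $X^u$ are the contracting and expanding spectral subspaces of $A$. For $\delta\in X^s$ we have $Q(\delta)\ge Q(A^k\delta)\to0$. Hence $Q\ge0$ on $\ker H\oplus X^s$.

Let $P$ be the spectral projector onto $X^s$, and let $\rho<1$ exceed the spectral radius of $A|_{X^s}$. For $z\in\cC$ and $\eta\in X^s$, consider the Lyapunov--Perron equations
\begin{equation}\label{eq:LP}
\xi_{k+1}=T(z+\xi_k)-z\quad(k\ge0),\qquad P\xi_0=\eta,
\end{equation}
in the Banach space of sequences with norm $\sup_k\rho^{-k}\|\xi_k\|$. Since $T(z)=z$, they are analytic in $(z,\eta,\xi)$. Their linearization in $\xi$ at $(x^*,0,0)$ is $\xi_{k+1}-A\xi_k=b_k$, $P\xi_0=\eta$. It has the unique solution
\[
\xi_k=A^k\eta+\sum_{j<k}A^{k-1-j}Pb_j-\sum_{j\ge k}A^{k-1-j}(I-P)b_j,
\]
which depends boundedly on $(b,\eta)$. The analytic implicit function theorem gives a unique small solution $\xi(z,\eta)$ of \eqref{eq:LP}, with $\xi(z,0)=0$. The points $z+\xi_0(z,\eta)$ form an analytic submanifold $W$ tangent at $x^*$ to $\ker H\oplus X^s$. Shifting a solution gives another solution, so $T(W)\subset W$ near $x^*$.

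Write $W=\{u=0\}$ with $u$ a submersion. By \ref{O4}, $u\circ T=C(x)u$ for an analytic matrix function $C$. Differentiating at $x^*$ shows that $C(x^*)$ is similar to $A|_{X^u}$. Let $J_0$ be the smallest invariant ideal containing the components of $u$. Then $\Tan J_0\subset\ker H\oplus X^s$, so $J_0$ is stable.

Let $J$ be any stable ideal. We show by induction that the components of $u$ belong to $J+\m^d$ for every $d$. This is clear for $d=1$, so assume it for some $d\ge1$. The space $\m/(J+\m^2)$ is dual to $\Tan J$. By Lemma~\ref{lem:lin}, the eigenvalues of $T^*$ on it have modulus at most one. The same then holds on
\[
\mathcal G_d:=(J+\m^d)/(J+\m^{d+1}),
\]
which is a quotient of its $d$-th symmetric power. The vector $\bar u$ of classes of $u$ in $\mathcal G_d$ satisfies $T^*\bar u=C(x^*)\bar u$. Hence
\[
\bar u=C(x^*)^{-k}(T^*)^k\bar u\longrightarrow0\qquad(k\to\infty),
\]
so $\bar u=0$. This completes the induction, and \ref{O2} gives $J_0\subset J$.
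\end{proof}

The next theorem is the core of the paper. Because $J_0$ is minimal, its generators are expanded on average in every direction.

\begin{theorem}\label{thm:repel}
Let $x^*$ be a strict saddle. Suppose that the blocks are scalar or that $x^*$ is Morse--Bott. Then there are a neighborhood $U$ of $x^*$, a trap $Z=\{x\in U:h(x)=0\}$ of rank at least $\ind(x^*)$, and a constant $K$ with the following property. For every $x\in U\setminus Z$, the time $\sigma$ at which the chain from $x$ leaves $U$ satisfies
\begin{equation}\label{eq:exit}
\E\,\sigma\le K\Bigl(1+\log\frac1{\|h(x)\|}\Bigr).
\end{equation}
For scalar blocks, also $|\partial_jF|\le K\|h\|$ on $U$ for all $j\in\mathcal I(x^*)$.
\end{theorem}

\begin{proof}
Choose $h=(h_1,\dots,h_m)$ whose classes form a basis of $J_0/\m J_0$. By \ref{O3} these germs generate $J_0$, which gives the last assertion and the relations $h\circ T_i=B_i(\cdot)h$. Since $Q\ge0$ on $\ker Dh(x^*)$, the rank of $Dh(x^*)$ is at least $\ind(x^*)$.

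Put $\bar B_i:=B_i(x^*)$. Its transpose represents the map that $T_i^*$ induces on $J_0/\m J_0$. This map is onto, so $\bar B_i$ is invertible. Differentiating $h\circ T_i=B_i(\cdot)h$ gives
\begin{equation}\label{eq:inter}
Dh(x^*)A_i=\bar B_i\,Dh(x^*).
\end{equation}

\emph{Step 1: every nonzero subspace $L\subset\R^m$ invariant under all $\bar B_i$ has $\gamma(L)>0$.} Suppose that $\gamma(L)\le0$, and set
\[
J:=\m J_0+\{\langle v,h\rangle:v\in L^\perp\}.
\]
This is an ideal, and it is strictly contained in $J_0$ because $L\neq\{0\}$. It is invariant, because $T_i^*\langle v,h\rangle\equiv\langle\bar B_i^Tv,h\rangle$ modulo $\m J_0$ and $\bar B_i^TL^\perp\subset L^\perp$. Since $\m J_0\subset\m^2$,
\[
\Tan J=\{\delta\in X:Dh(x^*)\delta\in L\}.
\]
By \eqref{eq:inter}, $Dh(x^*)$ identifies $\Tan J/\Tan J_0$ with an invariant subspace of $L$. Hence \ref{L1} and Lemma~\ref{lem:lin} give
\[
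\gamma(\Tan J)\le\max\{\gamma(\Tan J_0),\gamma(L)\}\le0.
\]
By Lemma~\ref{lem:lin} again, $J$ is stable. This contradicts Proposition~\ref{prop:least}.

\emph{Step 2: drift.} By Step 1, \ref{L2} and dominated convergence, each unit vector $\xi\in\R^m$ has a length $\ell(\xi)$ such that $\E\log\|\bar B_w\xi\|>2$ for a random word of that length. By continuity and compactness, we may take $\ell(\xi)\le\bar\ell$ for all $\xi$.

For words of length at most $\bar\ell$ we have $h(T_wx)=B_w(x)h(x)$, where $B_w(x)\to\bar B_w$ as $x\to x^*$. So we can choose $U$ and $K_0$ such that $\|h\|\le1$ on $U$ and the following holds for $x\in U\setminus Z$. For a random word $w$ of length $\ell(h(x)/\|h(x)\|)$, the variable
\[
\log\|h(T_wx)\|-\log\|h(x)\|
\]
has modulus at most $K_0$ and mean at least $1$.

Observe the chain at the successive stopping times defined by these lengths, and call the observed points $y_0=x,y_1,\dots$. Let $\nu$ be the first index with $y_\nu\notin U$. Then $\log\|h(y_{j\wedge\nu})\|-j\wedge\nu$ is a submartingale, and $\log\|h(y_{j\wedge\nu})\|\le K_0$. Therefore $\E\nu\le K_0-\log\|h(x)\|$. Since $\sigma\le\bar\ell\nu$, this proves \eqref{eq:exit}.
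\end{proof}

We turn to minimizers. The directions along the solution manifold are neutral, so a different argument is needed.

\begin{proposition}\label{prop:generic}
Let $x^*$ be Morse--Bott with $H\succeq0$. Let $Y\ni x^*$ be an analytic submanifold of $\cC$ of codimension $q\ge1$ in $\cC$. Then there are a neighborhood $U$ of $x^*$, a trap $Z\subset U$ of rank at least $q$, and $\varepsilon>0$ such that, for all $x\in U\setminus Z$,
\[
\Pb(\text{the chain from $x$ stays in $U$ and converges to a point of $Y$})\le1-\varepsilon .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the limit map is analytic.} Write $\cC=\{y=0\}$, where $y$ is analytic with values in $X/\ker H$ and $Dy(x^*)$ is the quotient map. Give this quotient the norm $\sqrt Q$. By \ref{O4},
\[
y\circ T_i=D_i(x)y\qquad\text{and}\qquad T_i(x)-x=O(\|y(x)\|),
\]
and both relations extend to a complex neighborhood of $x^*$. The matrix $D_i(x^*)$ is the map induced by $A_i$. By \eqref{eq:Q} it has norm at most one, and by \eqref{eq:sweep} the cyclic product has norm less than some $\theta<1$.

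Split the sequence $\omega=(i_0,i_1,\dots)$ into groups of $N$ letters. Given $\varepsilon'>0$, there is a complex ball around $x^*$ on which every group multiplies $\|y\|$ by at most $1+\varepsilon'$, and the group $(1,\dots,N)$ multiplies it by at most $\theta$. For small $\varepsilon'$ the logarithm of this bound has negative mean. By the strong law of large numbers, the product of the first $j$ bounds is then summable in $j$, for almost every $\omega$.

For such $\omega$, the orbits starting in a sufficiently small complex ball stay in the original ball and converge uniformly. Their limit defines an analytic germ $\Pi_\omega$ at $x^*$, which is the identity on $\cC$. Moreover $\Pi_{i\omega}=\Pi_\omega\circ T_i$, where $i\omega$ denotes $\omega$ with the letter $i$ prefixed.

\emph{Step 2: the ideal.} Choose an analytic germ $G$ with values in $\R^q$ such that $G|_{\cC}$ is a submersion with zero set $Y$ near $x^*$. For a set $\Omega$ of probability one on which $\Pi_\omega$ is defined, let $J(\Omega)\subset\m$ be the ideal generated by the components of all $G\circ\Pi_\omega$ with $\omega\in\Omega$.

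For each $d$, choose such a set $\Omega_d$ that minimizes the dimension of $(J(\Omega_d)+\m^d)/\m^d$. Put $\Omega_*:=\bigcap_d\Omega_d$ and $J:=J(\Omega_*)$. Minimality and \ref{O2} give
\begin{equation}\label{eq:ess}
J(\Omega)=J\qquad\text{for every $\Omega\subset\Omega_*$ of probability one.}
\end{equation}
Applying this to $\Omega=\{\omega\in\Omega_*:i\omega\in\Omega_*\text{ for all }i\}$ shows that $J$ is invariant. Let $h$ generate $J$. Since $G\circ\Pi_\omega=G$ on $\cC$, we have $\rank Dh(x^*)\ge q$.

\emph{Step 3: the probability bound.} Suppose that no pair $U,\varepsilon$ works for this $h$. Then there are points $x_\nu\to x^*$ with $h(x_\nu)\ne0$ such that, with probability at least $1-2^{-\nu}$, the chain from $x_\nu$ stays within distance $1/\nu$ of $x^*$ and converges to a point of $Y$. Drive all these chains by the same $\omega$. By the Borel--Cantelli lemma, almost every $\omega$ satisfies $G(\Pi_\omega(x_\nu))=0$ for all large $\nu$.

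By \eqref{eq:ess}, each component of $h$ is a finite combination, with coefficients in $\cO$, of components of germs $G\circ\Pi_\omega$ with this property. So $h(x_\nu)=0$ for large $\nu$, a contradiction.
\end{proof}

For isotropic blocks, traps can be detected by Lie brackets.

\begin{lemma}\label{lem:Lie}
Suppose that the blocks are isotropic, and let $h$ generate an invariant ideal $J$. Then $\cork(x)\ge\rank Dh(x^*)$ at every zero $x$ of $h$ near $x^*$.
\end{lemma}

\begin{proof}
Fix $i$ with $X_i\ne\{0\}$. Isotropy gives
\begin{equation}\label{eq:line}
V_i\bigl(x-sV_i(x)\bigr)=\Bigl(1-\int_0^s\kappa_i\bigl(x-rV_i(x)\bigr)\,dr\Bigr)V_i(x).
\end{equation}
By induction, $T_i^m(x)=x-s_m(x)V_i(x)$ with $s_m\in\cO$. Here $s_0=0$ and
\[
s_{m+1}(x^*)=t_i(x^*)+\mu\,s_m(x^*),\qquad\mu:=1-t_i(x^*)\kappa_i(x^*).
\]
By \ref{R2}, $\mu>-1$ and $\mu\ne0$. Hence the numbers $s_m(x^*)$ are pairwise distinct.

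Let $G\in J$ and $d\ge2$. The components of $V_i$ are in $\m$, so Taylor's formula gives
\[
G\circ T_i^m\equiv\sum_{l=0}^{d-1}(-s_m)^l\,\frac{D^lG[V_i,\dots,V_i]}{l!}\pmod{\m^d},\qquad m=0,\dots,d-1 .
\]
The left sides are in $J$, and the Vandermonde matrix $\bigl((-s_m)^l\bigr)$ is invertible over $\cO$. Thus $DG[V_i]\in J+\m^d$ for every $d$, and \ref{O2} gives $DG[V_i]\in J$.

Consequently, on one neighborhood of $x^*$, each $Dh[V_i]$ is an analytic matrix times $h$. The vector fields with this property on that neighborhood are closed under linear combinations and brackets, by the Leibniz rule. So at a zero $x$ of $h$ we have $Dh(x)V(x)=0$ for all $V\in\mathcal L$. Hence $\cork(x)\ge\rank Dh(x)\ge\rank Dh(x^*)$ if $x$ is near $x^*$.
\end{proof}

We now return to ARBPG. Fix in advance a countable family $\mathcal Y$ of analytic submanifolds of $\R^n$, possibly empty. To a regular run with limit $x^*$ we attach an integer $q(x^*)$, which measures how exceptional the limit is.
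\begin{itemize}
\item If $x^*$ is a strict saddle of $F$, and the blocks are scalar or $x^*$ is Morse--Bott, then $q(x^*):=\ind(x^*)$.
\item If $x^*$ is Morse--Bott and $H\succeq0$, consider the members of $\mathcal Y$ that contain $x^*$ and lie in $\cC$ near $x^*$. Then $q(x^*)$ is their largest codimension in $\cC$, or $0$ if there are none.
\item In all other cases, $q(x^*):=0$.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. There is a countable family of traps, independent of $x^0$ and of the draws, such that the following holds for every $x^0\in\dom\varphi$. Almost surely, if the run is regular, then:
\begin{enumerate}[label=(\roman*)]
\item If $q(x^*)\ge1$, all late iterates lie in one member of the family, which is a trap of rank at least $q(x^*)$ for the maps \eqref{eq:T} of the run.
\item If the blocks are scalar, $H$ is positive semidefinite on the span of the blocks that move infinitely often.
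\item If the blocks are isotropic, $q(x^*)\le\cork(x^k)$ for all large $k$.
\item Suppose that $g=0$, that the blocks are isotropic, and that for every $k$
\begin{equation}\label{eq:noexact}
\nabla_{i_k}f(x^k)\ne0\quad\Longrightarrow\quad\nabla_{i_k}f(x^{k+1})\ne0 .
\end{equation}
Then $q(x^*)\le\cork(x^0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are countably many choices of the face and of the constants $c_i$. Fix one, and consider the critical points at which the $t_i$ are analytic, \ref{R2} holds and $q\ge1$. Sort them into countably many classes. Saddles are sorted by their index and, for scalar blocks, by the set $\mathcal I$. Minimizers are sorted by the value of $q$ and a member $Y\in\mathcal Y$ that attains it.

To each such point, Theorem~\ref{thm:repel} or Proposition~\ref{prop:generic} assigns an open neighborhood $U$ and a trap $Z$. Both conclusions survive shrinking $U$. So, for isotropic blocks, we may assume that Lemma~\ref{lem:Lie} holds on all of $U$. By Lindel\"of's theorem, each class is covered by countably many of the neighborhoods assigned to its own points. The corresponding traps form our family.

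Fix one pair $(U,Z)$ and a time $k_0$. Start the chain \eqref{eq:T} at $x^{k_0}$, if this point is in $U$, and drive it by $i_{k_0},i_{k_0+1},\dots$. These indices are independent of $x^{k_0}$.

For a class of saddles, \eqref{eq:exit} shows that almost surely the chain stays in $U$ only if it starts in $Z$. In that case it remains in $Z$.

For a class of minimizers, let $\mathcal E$ be the event that the chain stays in $U$ and converges to a point of $Y$. By L\'evy's zero--one law, the conditional probability of $\mathcal E$ given the past tends to $1$ almost surely on $\mathcal E$. By the Markov property and Proposition~\ref{prop:generic}, the chain then lies in $Z$ at all large times.

Discard the countably many exceptional null sets. A regular run with $q(x^*)\ge1$ has its limit in a selected neighborhood $U$ of its own class. From some time $k_0$ on, it stays in $U$ and coincides with the chain above. This proves (i), and Lemma~\ref{lem:Lie} gives (iii).

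For (ii) we may assume that $x^*$ is a strict saddle. The last assertion of Theorem~\ref{thm:repel} gives $\partial_jF(x^k)=0$ for all $j\in\mathcal I(x^*)$ and all large $k$. So the blocks that move infinitely often lie outside $\mathcal I(x^*)$, where $H$ is positive semidefinite.

For (iv), it suffices by (iii) to show that $\cork(x^{k+1})=\cork(x^k)$ for every $k$. Put $i=i_k$. If $V_i(x^k)=0$, the two points coincide. Otherwise both lie on the line $\Lambda=x^k+\R V_i(x^k)$, to which $V_i$ is tangent by \eqref{eq:line}. By \eqref{eq:noexact}, $V_i$ vanishes at neither point. So near each of them $\Lambda$ is an integral curve of $V_i$, and the corank is locally constant on $\Lambda$ there by Nagano's theorem. On the other hand, minors formed from members of $\mathcal L$ are analytic on $\Lambda$, so the corank attains its minimum over $\Lambda$ on a dense subset. Both local values therefore equal that minimum.
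\end{proof}

For coordinate descent, all hypotheses on the run can be verified.

\begin{corollary}\label{cor}
Let $f$ be analytic on $\R^n$, and suppose that $S:=\{f\le f(x^0)\}$ is bounded. Let $L\ge0$ satisfy $\partial^2_{jj}f\le L$ on $S$ for all $j$, and take $\tau>0$ with $\tau L<1$. Consider
\[
x^{k+1}=x^k-\tau\,\partial_{i_k}f(x^k)\,e_{i_k},
\]
with independent indices and $\Pb(i_k=i)=p_i>0$. Then the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item The sequence converges to a critical point $x^*$, and
\[
\ind(x^*)\le\cork(x^0)\le\#\{j:\partial_jf(x^0)=0\}.
\]
In particular, $\nabla^2f(x^*)\succeq0$ if no partial derivative vanishes at $x^0$.
\item Suppose that $\cork(x^0)=0$, and let $G$ be an analytic function on $\R^n$ that is fixed in advance but may depend on $x^0$. If $x^*$ is Morse--Bott, then $G(x^*)\ne0$ unless $G$ vanishes on $\cC$ near $x^*$. Likewise, $x^*$ is not a critical point of $G|_{\cC}$ unless $G$ is constant on $\cC$ near $x^*$.
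\end{enumerate}
\end{corollary}

\begin{proof}
Let $x\in S$ with $r:=\partial_jf(x)\ne0$, and put $\psi(s):=f(x-sre_j)$. As long as $\psi$ decreases, the segment stays in $S$, and so $\psi'(s)\le-(1-sL)r^2$. This bound therefore holds on all of $[0,\tau]$. It gives \eqref{eq:noexact} and $\psi(\tau)\le\psi(0)-\tau r^2/2$. Hence the iteration is ARBPG with $g=0$, $a=1/(2\tau)$, trial stepsize $\tau$ and no boost.

Convergence follows from a pathwise \L ojasiewicz argument, in the spirit of \cite{Sweeps}. Let $f^*:=\lim f(x^k)$ and $\Delta_k:=f(x^k)-f^*$. Let $\chi_k$ be the indicator that $i_k$ maximizes $|\partial_jf(x^k)|$ over $j$. Then
\[
\Delta_k-\Delta_{k+1}\ge\frac{\tau}{2n}\,\chi_k\|\nabla f(x^k)\|^2 .
\]
By the \L ojasiewicz inequality \cite{Loj} and compactness, there are $\theta\in{]0,1[}$ and $C$, depending on the run, with $\Delta_k^\theta\le C\|\nabla f(x^k)\|$ for large $k$. Concavity then gives
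\[
\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge\frac{(1-\theta)\tau}{2nC}\,\chi_k\|\nabla f(x^k)\|,
\]
which also holds when $\Delta_k=0$. Thus $\sum_k\chi_k\|\nabla f(x^k)\|<\infty$. A series of adapted, uniformly bounded, nonnegative variables converges, up to a null set, exactly when the series of its conditional means does \cite{Fre}. Hence $\sum_k\|\nabla f(x^k)\|<\infty$ almost surely, and the sequence converges to a critical point. The run is regular because $\tau L<1$. Theorem~\ref{thm:main}(iv) now gives (i).

For (ii), cover the set of Morse--Bott critical points by countably many analytic charts. In each chart, and for each multi-index $\nu$, put into $\mathcal Y$ the hypersurface $\{\partial^\nu G=0,\ \nabla\partial^\nu G\ne0\}$, with derivatives taken in the chart. Suppose that one of the two assertions fails. Then $G|_\cC$, or one of its first derivatives, has a zero of finite order at $x^*$. So $x^*$ lies on a member of $\mathcal Y$ and $q(x^*)\ge1$. By Theorem~\ref{thm:main}(iv), this has probability zero.
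\end{proof}

Thus, when $\cork(x^0)=0$, the law of the limit has no atoms on Morse--Bott solution manifolds of positive dimension, and no analytic regularizer singles out the limit there.

\section{Examples}\label{sec:ex}

In all examples $g=0$ and $\lambda_k=0$, and $a$ is small.

\begin{example}[Coupling of higher order]
Let $f(u,s)=s^4+u^4-u^2+us^2$, with a small constant stepsize $\tau$. The Hessian at the origin is $\operatorname{diag}(-2,0)$. It is singular and diagonal, so neither \cite{CLL} nor \cite{CLL2} applies. The ideal $J_0$ contains $\partial_uf=s^2-2u+4u^3$. Updating $s$ changes this function by a unit times $s^2(4s^2+2u)$, which is a unit times $s^4$ modulo $\partial_uf$. The ideal $(\partial_uf,s^4)$ is invariant, so it equals $J_0$, and $Z=\{0\}$. From every $x\ne0$ in a fixed neighborhood of the origin, the chain leaves that neighborhood in expected time $O(\log(1/\|x\|))$.
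\end{example}

\begin{example}[Larger blocks]
Let $f(v,w)=\frac12\|D-vw^T\|_F^2$, with the two isotropic blocks $v,w\in\R^m$. Here $D=\operatorname{diag}(1,\sigma_2,\dots,\sigma_m)$ and $1>\sigma_2>\dots>\sigma_m>0$. We check that the corank vanishes outside a proper algebraic set. At $v=w=e_1$, the linear parts $P,R$ of the two fields act on the pair $(v_j,w_j)$ by
\[
P_j=\begin{pmatrix}1&-\sigma_j\\0&0\end{pmatrix},\qquad R_j=\begin{pmatrix}0&0\\-\sigma_j&1\end{pmatrix},\qquad\text{where }\sigma_1:=-1 .
\]
On this pair, $[P+R,R-P]=2[P,R]$ and $[P+R,[P,R]]=2\sigma_j^2(R-P)$. The numbers $\sigma_j^2$ are distinct, so the Lie algebra generated by $P$ and $R$ contains each $R_j-P_j$ and each $[P_j,R_j]$ separately. For $j\ge2$, these two matrices send a generic vector to a basis of the $j$-th pair. Together with $R_1-P_1$ and $P$, they give a basis of $\R^{2m}$. Hence some determinant of brackets has a nonzero term of lowest order.
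\end{example}

\begin{example}[Cyclic order and exact steps]
Let $f(x,y)=\frac12x^2+\frac12y^2+2xy$ and $\tau=1/2$. Both partial derivatives are positive at $(1,(\sqrt3-1)/2)$. A cyclic sweep multiplies this point by $1-\sqrt3/2$, so the cyclic method converges to the saddle at the origin. By Theorem~\ref{thm:main}, the randomized method does so with probability zero.

With $\tau=1$, updating $x$ sends $(1,0)$ to the origin, although $\nabla f(1,0)=(1,2)$. So the bound by $\cork(x^0)$ fails for exact block minimization.
\end{example}

\begin{example}[Analyticity is needed]
Let $f(u,s)=\frac12s^2-\frac12u^2+\chi(s)u$, where $\chi$ is of class $C^\infty$, vanishes on ${]{-\infty},2/3]}$ and equals $1$ near $1$. Take $\tau=1/2$ and $x^0=(1/3,1)$, where $\nabla f=(2/3,1)$. Updating $u$ and then $s$ leads to $(0,1)$ and then to $(0,1/2)$. From there the run converges to the saddle at the origin. This has probability at least $p_1p_2$, and \eqref{eq:noexact} holds throughout.
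\end{example}

\begin{example}[The limit need not have a density]
Let $f(x,y)=\frac12(x+y)^2$ and $\tau=2/3$, and start at $(0,1)$. The first coordinate of the limit is $-\sum_{k\ge0}2\cdot3^{-k-1}\mathbf 1_{\{i_k=1\}}$, whose law is supported on a Cantor set. So the genericity in Theorem~\ref{thm:main} cannot be strengthened to absolute continuity on the solution manifold.
\end{example}

\section{Conclusions and future work}\label{sec:concl}

We have shown that, on analytic problems, a regular run of ARBPG almost surely reaches a strict saddle or a prescribed nongeneric set of minimizers only through a deterministic invariant analytic set. The Morse--Bott condition is assumed, except at saddles with scalar blocks. For coordinate descent with a small constant stepsize, this replaces random initialization by a condition that can be checked at the starting point.

Several cases are not covered. We say nothing about saddles with positive semidefinite Hessian, about runs that never identify a face, or about self-adaptive boosts that keep changing. For nonzero $g$, the corank bound holds only at late iterates, because a projection can send the run into a trap. The constants in \eqref{eq:exit} depend on the saddle and are not explicit. Finally, it would be interesting to know whether the index bound holds for all isotropic blocks without the Morse--Bott condition. By our proofs, it would suffice to show that a minimal stable ideal exists in that case.

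\begin{thebibliography}{99}
\bibitem{Fre} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1 (1973), 910--925.
\end{thebibliography}

\end{document}
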